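# On-Line Least Squares Estimation of Autoregressive Parameters with Arbitrary Roots and Arbitrary Known Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive weighted least squares procedure is studied for an $AR(m)$ process started at zero. The innovations are independent with known non-random variances $D_t$. After standardisation they have uniformly bounded densities and moments of order $2m+2$. We show that the estimation error, normalised by the observed information matrix, is bounded in probability uniformly in the sample size, in the parameter $\theta\in\mathbb R^m$ and in the sequence $(D_t)$. The procedure therefore converges in probability from every starting point if and only if the smallest eigenvalue of the information matrix diverges. This happens for all $\theta$ exactly when $\sum_t D_t/D_{t+k}=\infty$ for $k=1,\dots,m$. Otherwise, in the Gaussian case, no estimator is consistent for all $\theta$. Almost sure convergence is proved when the increments of $\log D_t$ are bounded on average. If the variances may depend on the past, divergence of the information no longer suffices, already for $m=2$. The uniform bound comes from the commutativity of lag operators and also holds for unilateral spatial and network autoregressions.

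*Keywords:* Autoregression, Consistency, Explosive roots, Heteroscedasticity, Recursive least squares, Uniform inference

## 1 Introduction

The asymptotic theory of least squares (LS) in autoregression began in 1943, when Mann and Wald [13] treated processes with stable roots. Forty years later, Lai and Wei [11] proved strong consistency for arbitrary roots. They assumed conditional variances bounded away from zero and bounded conditional moments of some order above two. Limit laws for roots on the unit circle were found in [3]. These results concern a fixed parameter, and their proofs split the process according to the location of the roots.

For non-random regressors and i.i.d. errors with finite variance there is a simpler answer: LS is consistent as soon as the smallest eigenvalue $\lambda_{\min}$ of the information matrix diverges [9]. Sharia [19, Corollary 3.3] obtains a statement of this kind for the recursive weighted LS procedure in an $AR(1)$ model, with no restriction on the parameter or on the conditional variances. She also proposes procedures for $AR(m)$, and points to the matrix normalisation as the obstacle to their analysis.

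General martingale methods do not remove this obstacle. They bound the squared normalised error by a multiple of $\log\lambda_{\max}$ (see [10], [1], and the related summability condition in [20, Corollary 3.7]). This gives consistency when $\log\lambda_{\max}=o(\lambda_{\min})$, a condition which fails even for a homoscedastic $AR(2)$ process with one stable and one explosive root. For general stochastic regressors the logarithm cannot be dropped [10], and LS is in fact inconsistent in some explosive vector autoregressions [15]. Bayesian arguments avoid the logarithm for Gaussian errors, but only for almost every parameter [22].

More recent work is quantitative. The finite-sample bounds of [21] exclude explosive roots, and those of [4] exclude unit roots. Those of [18] allow both, with logarithmic factors and with constants depending on the coefficients. Inference which is uniform in one root near unity is developed in [14], and one unrestricted root is handled by instrumental variables in [12]. For stable processes with bounded time-varying variances, see [23] and [24].

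In this article we consider independent innovations with known variances, subject to the density and moment condition (E) below, and a process started at zero. We prove that the normalised error satisfies a single tail bound, valid for all sample sizes, all $\theta\in\mathbb R^m$ and all variance sequences. We are not aware of such a bound for $m\ge2$ even for i.i.d. Gaussian innovations. Its proof makes no use of the roots. From the bound we derive an explicit necessary and sufficient condition for consistency in probability. We also show that Sharia's corollary, in which the variances may depend on the past, is false for $m=2$.

Section 2 describes the procedure and the idea of the proof. Section 3 contains the uniform bound and Section 4 the results on convergence. Section 5 treats other lag structures, likelihood procedures and the counterexample. Proofs are given in Appendix A, and the standard results they use are collected in Appendix B.

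## 2 Least squares type estimation algorithms

Let
$$X_t=\theta^Tx_t+\xi_t,\qquad x_t=(X_{t-1},\dots,X_{t-m})^T,\qquad \xi_t=\sigma_t\varepsilon_t,\qquad t\ge1, \tag{2.1}$$
where $X_t=\xi_t=0$ for $t\le0$ and the variances $D_t=\sigma_t^2>0$ are known. Given $\hat\theta_0\in\mathbb R^m$ and a positive definite matrix $\hat\Gamma_0$, define
$$\hat\theta_t=\hat\theta_{t-1}+\hat\Gamma_t^{-1}\frac{x_t}{D_t}\left(X_t-\hat\theta_{t-1}^Tx_t\right),\qquad \hat\Gamma_t=\hat\Gamma_{t-1}+\frac{x_tx_t^T}{D_t}. \tag{2.2}$$
For $m=1$ this is the linear procedure of [19, Section 5.1]. Put
$$z_t=x_t/\sigma_t,\qquad \Gamma_t=\sum_{s\le t}z_sz_s^T,\qquad S_t=\sum_{s\le t}z_s\varepsilon_s,\qquad \lambda_t=\lambda_{\min}(\Gamma_t).$$
By induction, the error $\Delta_t=\hat\theta_t-\theta$ satisfies
$$\hat\Gamma_t\Delta_t=\hat\Gamma_0\Delta_0+S_t. \tag{2.3}$$
The quantity to be controlled is
$$Q_t=\max_{u\in\mathbb R^m}\sum_{s\le t}\left(2\varepsilon_su^Tz_s-(u^Tz_s)^2\right), \tag{2.4}$$
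since (2.3) gives
$$\|\hat\Gamma_t^{1/2}\Delta_t\|\le\|\hat\Gamma_0^{1/2}\Delta_0\|+Q_t^{1/2}. \tag{2.5}$$
If $t>m$ and $X_1\ne0$, then $\Gamma_t$ is invertible and
$$Q_t=(\hat\theta_t^{LS}-\theta)^T\Gamma_t(\hat\theta^{LS}_t-\theta),$$
where $\hat\theta^{LS}_t$ is the weighted LS estimator. For Gaussian innovations this is the likelihood ratio statistic.

Fix a sample size $n$ and write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$. Then $Q_n$ is the squared length of the projection of $\varepsilon$ on the column space of the matrix with rows $z_1^T,\dots,z_n^T$. If this space were independent of $\varepsilon$, we would have $EQ_n\le m$. To describe the dependence, let $B$ be the $n\times n$ lag matrix, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $a(z)=1-\sum_i\theta^{(i)}z^i$. The columns are $A_1\varepsilon,\dots,A_m\varepsilon$, where
$$A_i=\Sigma^{-1}B^ia(B)^{-1}\Sigma. \tag{2.6}$$
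These matrices are strictly lower triangular, which is the property that martingale methods use. They also commute.

The relevance of commutativity can be seen as follows. For a standard Gaussian vector and a polynomial vector field $V$, one has $E\,\varepsilon^TV(\varepsilon)=E\operatorname{div}V(\varepsilon)$. So the bias caused by feedback is a divergence. We shall write $Q_n\det\Gamma_n$ as a sum of squares of terms $\varepsilon^TV(\varepsilon)$, in which the coordinates of $V$ are minors of the design matrix. When the $A_i$ commute and have zero trace, each of these fields has zero divergence at every point.

## 3 Finite-sample behaviour

Except in Section 5.3, the $D_t$ are arbitrary positive numbers and the following condition is assumed.

**(E)** The $\varepsilon_t$ are independent, with $E\varepsilon_t=0$ and $E\varepsilon_t^2=1$. For some $\kappa\ge1$, each $\varepsilon_t$ has a density bounded by $\kappa$ and satisfies $E|\varepsilon_t|^{2m+2}\le\kappa$.

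**Theorem 3.1** *Let $A_1,\dots,A_m$ be commuting real $n\times n$ matrices with zero trace, and let $\Pi$ be the orthogonal projector on the span of $A_1\varepsilon,\dots,A_m\varepsilon$. There are constants $c=c(m)>0$ and $C=C(m,\kappa)$, and an absolute constant $C_0$, such that the following hold for all $x\ge1$.*

**(i)** *Under (E), $\ P(\|\Pi\varepsilon\|^2>x)\le Cx^{-c}$.*

**(ii)** *If $\varepsilon$ is standard Gaussian, then $P(\|\Pi\varepsilon\|^2>x)\le C_0\,m^{3/2}x^{-1/2}$.*

**(iii)** *In addition to (E), let the pairs $(\varepsilon_t,\zeta_t)$ be independent, with $E\zeta_t=0$, $E|\zeta_t|^{2m+2}\le\kappa$, and $E\varepsilon_t\zeta_t$ the same for all $t$. Then $P(\|\Pi\zeta\|^2>x)\le Cx^{-c}$.*

Applying the theorem to (2.6) gives the main result.

**Corollary 3.2** *In model (2.1) under (E),*
$$\sup_{t\ge1}\ \sup_{\theta\in\mathbb R^m}\ \sup_{(D_s)}\ P^\theta(Q_t>x)\le Cx^{-c},\qquad x\ge1. \tag{3.1}$$
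*For Gaussian innovations the right-hand side can be replaced by $C_0m^{3/2}x^{-1/2}$. In particular, $\hat\Gamma_t^{1/2}(\hat\theta_t-\theta)$ is bounded in probability for every $\theta$, every sequence $(D_t)$ and all starting values.*

**Remark 3.3** (a) For each $\alpha\in(0,1)$ there is thus a number $q=q(m,\kappa,\alpha)$ such that the ellipsoid
$$\{u:\ (\hat\theta_t^{LS}-u)^T\Gamma_t(\hat\theta_t^{LS}-u)\le q\}$$
covers $\theta$ with probability at least $1-\alpha$ for all $t>m$ and all $\theta$. The roots may be stable, unit or explosive, repeated or nearly repeated, and may depend on the sample size. By conditioning, (3.1) also holds for observed random variances which are independent of $(\varepsilon_t)$.

(b) The exponent $1/2$ in Theorem 3.1(ii) is sharp. Take $m=1$ and $A_1=\operatorname{diag}(1,-1/N,\dots,-1/N)$ with $n=N+1$. As $N\to\infty$, $\|\Pi\varepsilon\|^2$ tends to $(\varepsilon_1^2-1)^2/\varepsilon_1^2$, whose tail is of order $x^{-1/2}$. We do not claim that the exponent is sharp for the matrices (2.6), and the constants have not been optimised.

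## 4 Convergence

For $u\in\mathbb R^m$ and $k\ge1$, define $c_k(u)$ and $w_k$ by
$$\frac{u^{(1)}z+\dots+u^{(m)}z^m}{a(z)}=\sum_{k\ge1}c_k(u)z^k,\qquad w_k=\sum_{t\ge1}\frac{D_t}{D_{t+k}}\in(0,\infty].$$
Then $u^Tx_t=\sum_kc_k(u)\xi_{t-k}$. With the convention $0\cdot\infty=0$, it follows that
$$\lim_{t\to\infty}E_\theta\,u^T\Gamma_tu=\sum_{k\ge1}c_k(u)^2w_k. \tag{4.1}$$

**Theorem 4.1** *Assume (E), and fix $\theta\in\mathbb R^m$ and $\hat\Gamma_0$. The following are equivalent.*

**(i)** *$\hat\theta_t\to\theta$ in probability $P^\theta$ for every starting value $\hat\theta_0$.*

**(ii)** *$\lambda_t\to\infty$ $P^\theta$-a.s.*

**(iii)** *$\sum_kc_k(u)^2w_k=\infty$ for every $u\ne0$.*

*If the innovations are Gaussian and the series in (iii) converges for some $u\ne0$, then no estimator is consistent at both $\theta$ and $\theta+u$.*

**Corollary 4.2** *Under (E), the procedure (2.2) is consistent in probability for all $\theta\in\mathbb R^m$ and all starting values if and only if*
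$$\sum_{t=1}^\infty\frac{D_t}{D_{t+k}}=\infty\qquad\text{for }k=1,\dots,m. \tag{4.2}$$
*If (4.2) fails and the innovations are Gaussian, no estimator is consistent for all $\theta$.*

*If (4.2) holds, there are non-random times $n_1<n_2<\cdots$, not depending on $\theta$, with the following property. For $n_j\le t<n_{j+1}$, let $\theta_t^*$ be the projection of $\hat\theta_t$ on the closed ball with centre $\hat\theta_{n_j}$ and radius $1/j$. Then, for every $\theta$, we have $\theta^*_t\to\theta$ $P^\theta$-a.s. and $P^\theta(\theta_t^*=\hat\theta_t)\to1$.*

Condition (4.2) can fail only if $D_t^{1/t}\to\infty$. For $D_t=(t!)^b$ it reads $b\le1/m$. The estimator $\theta_t^*$ uses truncation with moving bounds, an idea taken from [19]. The next result gives almost sure convergence without truncation.

**Theorem 4.3** *Assume (E) and let $\theta\in\mathbb R^m$.*

**(i)** *There is $\delta=\delta(m)>0$ such that $Q_t=O(t^{1-\delta})$ $P^\theta$-a.s. for every sequence $(D_t)$. Hence $\hat\theta_t\to\theta$ a.s. on the event $\{\lambda_t/t^{1-\delta}\to\infty\}$.*

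**(ii)** *Suppose that*
$$\sum_{s\le t}\left|\log(D_{s+1}/D_s)\right|=O(t). \tag{4.3}$$
*Then $\liminf\lambda_t/t>0$ a.s. For all starting values, $\hat\theta_t$ is strongly consistent and $\sqrt t\,(\hat\theta_t-\theta)$ is bounded in probability.*

**Remark 4.4** Condition (4.3) allows exponential growth and decay. It holds for almost every path of an exogenous volatility whose logarithm has stationary integrable increments. For arbitrary $(D_t)$ we have not proved that $\lambda_t\to\infty$ implies almost sure convergence of the untruncated procedure. Theorem 4.1 asserts convergence in probability.

**Remark 4.5** Suppose that $\varepsilon_1,\dots,\varepsilon_m$ have everywhere positive densities. Then consistency under Theorem 4.1(iii), and strong consistency under (4.3), extend to arbitrary fixed $X_0,\dots,X_{1-m}$. Indeed, the law of $(X_t)_{t\ge1}$ is absolutely continuous with respect to its law under the zero start, and only the first $m$ summands of $\Gamma_t$ and $S_t$ involve the initial observations. The uniform bound (3.1) is claimed only for the zero start.

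## 5 Examples

### 5.1 Linear procedures for other lag structures

**Corollary 5.1** *Let $K_1,\dots,K_m$ be commuting nilpotent $n\times n$ matrices and let $L$ be invertible. Suppose that*
$$X=\sum_{i=1}^m\theta^{(i)}K_iX+L\varepsilon,$$
*where $\varepsilon$ satisfies (E). If $\tilde\theta$ minimises $\|L^{-1}(X-\sum_iu^{(i)}K_iX)\|$ over $u$, then $\|L^{-1}\sum_i(\tilde\theta^{(i)}-\theta^{(i)})K_iX\|^2$ satisfies the bound of Theorem 3.1(i). In the Gaussian case it satisfies that of Theorem 3.1(ii).*

The bounds do not depend on $n$, $\theta$, $L$ or the $K_i$. The following models, with zero initial or boundary values and no intercept, are covered.

- Take for $K_i$ any polynomials in $B$ without constant term. This gives subset and seasonal autoregressions. Only the number of parameters matters, not the length of the lags.
- Take $K_i=B^{k_i}\otimes B^{l_i}$ with $k_i+l_i\ge1$. This gives unilateral autoregressions on a rectangle.
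- Take $K_i=B^{k_i}\otimes H^{l_i}$ with $k_i\ge1$, where $H$ is any known square matrix. This gives autoregressions on a network of any size with weight matrix $H$.

In an unrestricted vector autoregression the corresponding matrices do not commute. This is why Theorem 3.1 is compatible with the inconsistency studied in [15].

### 5.2 Likelihood procedures

**Corollary 5.2** *In model (2.1), let the $\varepsilon_t$ be i.i.d. and satisfy (E). Let $E\psi(\varepsilon_1)=0$ and $E|\psi(\varepsilon_1)|^{2m+2}\le\kappa$. Then, for $t>m$, the statistic*
$$R_t=\Big\|\Gamma_t^{-1/2}\sum_{s\le t}z_s\psi(\varepsilon_s)\Big\|^2$$
*satisfies (3.1) in place of $Q_t$. Suppose also that $\psi(y)-\mu y$ is continuous and non-decreasing for some $\mu>0$. Then the root $\tilde\theta_t$ of $\sum_{s\le t}z_s\psi((X_s-u^Tx_s)/\sigma_s)=0$ satisfies*
$$(\tilde\theta_t-\theta)^T\Gamma_t(\tilde\theta_t-\theta)\le R_t/\mu^2.$$

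When $\psi=-g'/g$ for the innovation density $g$, $R_t$ is a multiple of the score statistic. The first assertion covers Student innovations with more than $2m+2$ degrees of freedom. The second covers the maximum likelihood estimator for smooth strongly log-concave $g$ whose score has the required moment.

### 5.3 An explicit example: AR(2) with predictable variances

**Proposition 5.3** *Let $m=2$ and $\theta=0$, and let the $\varepsilon_t$ be i.i.d. standard Gaussian. There are positive variances $D_t$, each a function of $X_1,\dots,X_{t-1}$, such that almost surely $\lambda_t\to\infty$ and $\hat\theta^{(1)}_t\to-1$ for all starting values.*

Thus Corollary 3.3 of [19] does not extend to order two, even for conditionally Gaussian innovations. The construction uses the variances to reproduce, inside an autoregression, the regression counterexample of Lai and Wei [10].

## A Proofs

We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $E_*$ for expectation over a standard Gaussian vector. Until the end of the proof of Theorem 3.1, constants $C$ depend only on $m$ and $\kappa$, and exponents $c>0$ depend only on $m$.

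For $y\in\mathbb R^n$, let $Z(y)$ be the matrix with columns $A_1y,\dots,A_my$ and rows $z_t(y)^T$, and let $\Gamma(y)=Z(y)^TZ(y)$. For each set $J=\{j_1<\dots<j_{m-1}\}\subset\{1,\dots,n\}$, define a vector field $V_J$ on $\mathbb R^n$ by
$$V_J(y)_t=\det\big(z_t(y),z_{j_1}(y),\dots,z_{j_{m-1}}(y)\big),\qquad t=1,\dots,n.$$
Apply the Cauchy–Binet formula to $\Gamma$ and to $\Gamma+SS^T$, where $S=Z^T\zeta$. If $\Gamma$ is invertible, then $\det(\Gamma+SS^T)=(1+\|\Pi\zeta\|^2)\det\Gamma$, and we obtain
$$\sum_J\|V_J\|^2=m\det\Gamma,\qquad \sum_J(\zeta^TV_J)^2=\|\Pi\zeta\|^2\det\Gamma. \tag{A.1}$$
If $\Gamma$ is singular, all terms in (A.1) vanish.

The first lemma is a special case of Koszul's formula for the divergence of an exterior product of vector fields [8]. We verify it directly.

**Lemma A.1** *If the $A_i$ commute and have zero trace, then $\operatorname{div}V_J\equiv0$ for every $J$.*

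**Proof** The derivative $a_{st}=\partial z_s/\partial y_t$ is the vector with coordinates $(A_i)_{st}$, $i\le m$. Hence
$$\operatorname{div}V_J=\det\Big(\sum_ta_{tt},z_{j_1},\dots,z_{j_{m-1}}\Big)+\sum_{l=1}^{m-1}\sum_t\det\big(z_t,z_{j_1},\dots,a_{j_lt},\dots,z_{j_{m-1}}\big),$$
where $a_{j_lt}$ replaces $z_{j_l}$. The first term is zero because the traces vanish. For fixed $l$, the inner sum has the form $\sum_tz_t^T\Omega\,a_{j_lt}$ with an antisymmetric matrix $\Omega$ that does not depend on $t$. It therefore equals
$$\sum_{i,k}\Omega_{ik}\sum_t(A_k)_{j_lt}(A_iy)_t=\sum_{i,k}\Omega_{ik}(A_kA_iy)_{j_l}=0,$$
since $A_kA_i=A_iA_k$. $\diamondsuit$

**Lemma A.2** *Under the assumptions of Theorem 3.1(iii), $\ E(\zeta^TV_J(\varepsilon))^2\le C\,E_*\|V_J\|^2$.*

**Proof** The vectors $z_j(y)$, $j\in J$, involve at most $m(m-1)$ linear forms in $y$. So they are linear functions of $\eta=U^Ty$, where $U$ is an $n\times r$ matrix with orthonormal columns and $1\le r\le m^2$. Expanding the determinant in its first column gives $V_J(y)=\sum_ip_i(\eta)A_iy$, where the $p_i$ are homogeneous polynomials of degree $m-1$.

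Fix bases $(g_k)$ and $(f_l)$ of the homogeneous polynomials on $\mathbb R^r$ of degrees $m$ and $m-1$, each orthonormal for the standard Gaussian measure. They depend only on $r$ and $m$. Splitting $y$ into $U\eta$ and $y-U\eta$, we get
$$V_J(y)=\sum_kg_k(\eta)v_k+\sum_lf_l(\eta)M_ly, \tag{A.2}$$
with vectors $v_k$ and matrices $M_l$ such that $M_lU=0$. For Gaussian $y$, the vectors $M_ly$ are centred and independent of $\eta$. Thus
$$E_*\|V_J\|^2=\sum_k\|v_k\|^2+\sum_l\|M_l\|_F^2. \tag{A.3}$$

Now take the divergence of (A.2) at a point $y=U\eta$, where $M_ly=0$. By Lemma A.1,
$$\sum_lf_l(\eta)\operatorname{tr}M_l=-\sum_k\nabla g_k(\eta)^TU^Tv_k\qquad\text{for all }\eta\in\mathbb R^r.$$
Taking Gaussian $L^2$ norms yields
$$\sum_l(\operatorname{tr}M_l)^2\le C\sum_k\|v_k\|^2. \tag{A.4}$$

Let $y=\varepsilon$. By Lemma B.1, the coordinates of $\eta$ are bounded by $C$ in $L^{2m+2}$, and $\|\zeta^Tv\|_{2m+2}\le C\|v\|$. With $\beta=E\varepsilon_t\zeta_t$, we have for any matrix $M$
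$$\zeta^TM\varepsilon=\beta\operatorname{tr}M+\sum_tM_{tt}(\zeta_t\varepsilon_t-\beta)+\sum_t\zeta_t\sum_{s<t}M_{ts}\varepsilon_s+\sum_s\varepsilon_s\sum_{t<s}M_{ts}\zeta_t.$$
The last three terms are sums of martingale differences. Applying Lemma B.1 to the outer and the inner sums gives
$$\|\zeta^TM\varepsilon\|_{m+1}\le C(|\operatorname{tr}M|+\|M\|_F).$$
Finally, $g_k(\eta)$ is bounded in $L^{(2m+2)/m}$ and $f_l(\eta)$ in $L^{(2m+2)/(m-1)}$, the latter being $L^\infty$ if $m=1$. By (A.2) and Hölder's inequality,
$$\|\zeta^TV_J(\varepsilon)\|_2\le C\sum_k\|v_k\|+C\sum_l\big(|\operatorname{tr}M_l|+\|M_l\|_F\big).$$
The number of terms is bounded in terms of $m$, so (A.3) and (A.4) complete the proof. $\diamondsuit$

**Lemma A.3** *Assume (E) and suppose that $G=E_*\det\Gamma>0$. Then $P(\det\Gamma(\varepsilon)\le\delta G)\le C\delta^c$ for $0<\delta\le1$.*

**Proof** Write $\det\Gamma=\sum_I\omega_I^2$, where the $\omega_I$ are those $m\times m$ minors of $Z$ which are not identically zero. Put $G_I=E_*\omega_I^2$. Each minor involves at most $m^2$ linear forms. Hence $\omega_I(y)=G_I^{1/2}p(U^Ty)$, where $U$ has $r\le m^2$ orthonormal columns and $p$ is homogeneous of degree $m$ with Gaussian $L^2$ norm one.

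Let $R\ge1$. By homogeneity and equivalence of norms in finite dimensions, the mean square of $p$ over the ball of radius $R$ is bounded below by a positive constant depending only on $m$. Chebyshev's inequality and Lemmas B.2 and B.3 give
$$P(\omega_I^2\le2\delta G_I)\le m^2R^{-2}+CR^{m^2}\delta^{1/(2m)}.$$
Choosing $R^{m^2+2}=\delta^{-1/(2m)}$ bounds this by $C\delta^c$.

If $\det\Gamma\le\delta G$, the indices with $\omega_I^2\le2\delta G_I$ carry at least half of the total weight $G=\sum_IG_I$. By Markov's inequality this has probability at most $2C\delta^c$. $\diamondsuit$

**Proof of Theorem 3.1** If all $A_i$ are zero there is nothing to prove. Otherwise choose a maximal subfamily whose Gram determinant is not the zero polynomial. Since $\varepsilon$ has a density, this subfamily defines the same $\Pi$ almost surely. We may therefore assume that $\det\Gamma(\varepsilon)>0$ a.s.

(i) and (iii). By (A.1) and Lemma A.2, $E\{\|\Pi\zeta\|^2\det\Gamma\}\le CG$. Hence, by Lemma A.3,
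$$P(\|\Pi\zeta\|^2>x)\le P(\det\Gamma\le x^{-1/2}G)+P(\|\Pi\zeta\|^2\det\Gamma>x^{1/2}G)\le Cx^{-c}.$$
Part (i) is the case $\zeta=\varepsilon$.

(ii) We use the Gaussian rotation of Maurey and Pisier [16], in the way it is used by Kane [7] to compare a polynomial with its derivative. Let $\varepsilon'$ be a copy of $\varepsilon$ and let the $\gamma_J$ be standard Gaussian variables, all independent. Put $V=\sum_J\gamma_JV_J$ and
$$f(\varphi)=(\varepsilon'\cos\varphi-\varepsilon\sin\varphi)^T\,V(\varepsilon\cos\varphi+\varepsilon'\sin\varphi).$$
This is a homogeneous polynomial of degree $m+1$ in $(\cos\varphi,\sin\varphi)$. By rotation invariance, the law of $(f(\varphi),f'(\varphi))$ does not depend on $\varphi$. Averaging over $\varphi$ and using Lemma B.5, we obtain
$$P(|f'(0)|>K|f(0)|)\le2(m+1)/K. \tag{A.5}$$

Write $Q=\|\Pi\varepsilon\|^2$. We have $f(0)=\varepsilon'^TV(\varepsilon)$ and $f'(0)=-\varepsilon^TV(\varepsilon)+\varepsilon'^T\nabla V(\varepsilon)\varepsilon'$. Given $\varepsilon$ and $\gamma$, the last term has mean $\operatorname{div}V(\varepsilon)=0$. So (A.1) and Jensen's inequality give
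$$E\{f(0)^2\mid\varepsilon\}=m\det\Gamma,\qquad E\{f'(0)^2\mid\varepsilon\}\ge Q\det\Gamma.$$
For fixed $\varepsilon$, $f'(0)$ is a polynomial of degree at most three in $(\gamma,\varepsilon')$. Let $p=1/(8\cdot9^3)$. By Lemma B.4, $f'(0)^2\ge\frac12Q\det\Gamma$ with conditional probability at least $2p$. By Markov's inequality, $f(0)^2\le m\det\Gamma/p$ with conditional probability at least $1-p$.

On $\{Q>x\}$, the event in (A.5) with $K^2=px/(2m)$ therefore has conditional probability at least $p$. Thus
$$p\,P(Q>x)\le2(m+1)\sqrt{2m/(px)}.\qquad\diamondsuit$$

In the rest of this appendix, constants may depend on $\theta$ and on the sequence $(D_t)$. Call $s>m$ a *$K$-peak* if $\sigma_t\le K\sigma_s$ whenever $|t-s|\le m$. The next proof filters the regressors by $a(B)$, a device used in [11].

**Lemma A.4** *Let $N_t$ be the number of $K$-peaks not exceeding $t-m$. If $N_t\to\infty$, then $\liminf\lambda_t/N_t>0$ a.s. The moment of order $2m+2$ in (E) is not needed here.*

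**Proof** For $y_t=u^Tx_t$ we have $y_t-\sum_i\theta^{(i)}y_{t-i}=\sum_iu^{(i)}\xi_{t-i}$. Let $s$ be a $K$-peak and put $M_s=(\xi_{s+j-i}/\sigma_s)_{j,i\le m}$. Using the identity for $t=s+1,\dots,s+m$ gives
$$\|M_su\|^2\le CK^2\sum_{|t-s|\le m}(u^Tz_t)^2\qquad\text{for all }u. \tag{A.6}$$
Given the other innovations, $\det M_s$ is a monic polynomial of degree $m$ in $\varepsilon_s$. Hence $P(|\det M_s|\le\delta^m)\le2m\kappa\delta$. Also $E\|M_s\|_F^2\le m^2K^2$. The smallest singular value of $M_s$ is at least $|\det M_s|/\|M_s\|_F^{m-1}$. So with probability at least $1/2$ it exceeds a positive constant not depending on $s$.

Select peaks greedily at mutual distances greater than $2m$. This retains at least $N_t/(2m+1)$ of the first $N_t$. Their windows are disjoint, so their matrices $M_s$ are independent. Sum (A.6) over them and apply the strong law of large numbers. $\diamondsuit$

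Formula (4.1) concerns fixed directions $u$. The following lemma rules out a random direction in which the information stays bounded. We use the fact that, for a non-decreasing sequence of positive semidefinite matrices $G_t$,
$$\{u:\ \sup_tu^TG_tu<\infty\}=\operatorname{range}\,\lim_t(\mathbf 1+G_t)^{-1}. \tag{A.7}$$
To see this, write $u^T(\mathbf 1+G_t)u=\sup_v\{2u^Tv-v^T(\mathbf 1+G_t)^{-1}v\}$ and interchange the suprema over $t$ and $v$. In particular, the random subspaces below are measurable.

**Lemma A.5** *Assume (E). Let $\mathcal C$ be a finite-dimensional linear space of real rational functions $c(z)=\sum_{k\ge1}c_kz^k$, and write $(c*\xi)_t=\sum_kc_k\xi_{t-k}$. Then*
$$W=\Big\{c\in\mathcal C:\ \sum_t(c*\xi)_t^2/\sigma_t^2<\infty\Big\}$$
*is almost surely equal to a non-random subspace.*

**Proof** Put $R=\limsup\sigma_t^{1/t}$.

*Case 1: $0<R<\infty$.* Let $b_t=\sigma_tR^{-t}$. For each $t_0$, the sequence $b_t2^{-|t-t_0|}$ attains its maximum at some $s$, and then $b_t\le2^{|t-s|}b_s$ for all $t$. These maximisers form an unbounded set, since otherwise $b_{t_0}=O(2^{-t_0})$, contrary to the definition of $R$.

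After passing to a common denominator, the sequences $c*\xi$ have the form $u^Tx_t$ for an autoregression of some finite order. For that order, all large maximisers are $K$-peaks with a fixed $K$. Lemma A.4 gives $W=\{0\}$.

*Case 2: $R=0$.* Almost surely $|\varepsilon_t|\le t$ eventually, so $\xi(z)=\sum_t\xi_tz^t$ is entire. Since $\varepsilon_1$ has a density, $\xi$ almost surely does not vanish at any of the finitely many poles of the elements of $\mathcal C$. If $c\in W$, then $(c*\xi)_t=O(\sigma_t)$, so $c(z)\xi(z)$ is entire. Therefore $c$ is a polynomial. The set of polynomials in $W$ is unaffected by changing finitely many $\varepsilon_t$, and Kolmogorov's zero–one law applies.

*Case 3: $R=\infty$.* Choose $K>1$ such that $c_k=O((K/2)^k)$ for all $c\in\mathcal C$. The subspace
$$W'=\Big\{c\in\mathcal C:\ \sum_t\frac{(c*\xi)_t^2}{(\sigma_t+K^t)^2}<\infty\Big\}$$
contains $W$ and is unaffected by changing finitely many $\varepsilon_t$. So it is a.s. non-random, and we may assume that $\mathcal C=W'\ne\{0\}$.

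For each $c\in\mathcal C$, the variable $(c*\xi)_t/(\sigma_t+K^t)$ now tends to zero a.s. By Lemma B.1, its $L^4$ norm is at most a constant times its $L^2$ norm. By Lemma B.4, its variance tends to zero. Consequently
$$\sigma_s=o(\sigma_{s+k}+K^{s+k})\qquad\text{as }s\to\infty \tag{A.8}$$
for every $k$ in the set $\mathcal K=\{k:\ c_k\ne0\text{ for some }c\in\mathcal C\}$.

Let $T=\{s:\sigma_s\ge K^s\}$. For $k\in\mathcal K$ and large $s\in T$, (A.8) gives $\sigma_{s+k}+K^{s+k}\ge2K^k\sigma_s\ge2K^{s+k}$. Thus $s+k\in T$.

Let $d$ be the greatest common divisor of $\mathcal K$. All large multiples of $d$ are sums of elements of a fixed finite subset of $\mathcal K$. Hence, within each residue class modulo $d$, the set $T$ is either finite or cofinite.

Write $W=\bigcap_{j=1}^dW_j$, where $W_j$ is defined by summing only over $t\equiv j\pmod d$. If $T$ is cofinite in class $j$, then $W_j=\mathcal C$ a.s., because $W'=\mathcal C$. If $T$ is finite in class $j$, then $\sigma_j,\sigma_{j+d},\dots$ grows at most exponentially. Every $c\in\mathcal C$ is a rational function of $z^d$, so Case 1 or Case 2 applies to $\xi_j,\xi_{j+d},\dots$ and shows that $W_j$ is a.s. non-random. $\diamondsuit$

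**Proof of Theorem 4.1** The implication (ii)$\Rightarrow$(i) follows from (2.5) and Corollary 3.2. Conversely, by (2.3), changing $\hat\theta_0$ by $v$ changes $\hat\theta_t$ by $\hat\Gamma_t^{-1}\hat\Gamma_0v$. So (i) implies $\hat\Gamma_t^{-1}\to0$ in probability, and monotonicity gives (ii).

By (4.1), (ii) implies (iii). Now assume (iii). By Lemma A.5, the subspace $\{u:\sup_tu^T\Gamma_tu<\infty\}$ is a.s. non-random. Suppose that it contains $u\ne0$, and let $T_t=u^T\Gamma_tu$. Minkowski's inequality and Lemma B.1 give
$$\|T_t\|_2\le\sum_{s\le t}\|u^Tz_s\|_4^2\le C\,ET_t.$$
By Lemma B.4, $P(T_t\ge ET_t/2)$ is bounded away from zero. This is impossible, because $ET_t\to\infty$ while $T_t$ is a.s. bounded. The subspace is therefore $\{0\}$, and (A.7) gives (ii).

In the Gaussian case, the Kullback–Leibler divergence of $P^\theta$ from $P^{\theta+u}$ on the first $t$ observations is $\frac12E_\theta u^T\Gamma_tu$. An estimator consistent at both points would provide events $F_t$, determined by these observations, with $P^\theta(F_t)\to1$ and $P^{\theta+u}(F_t)\to0$. The divergence is at least $P^\theta(F_t)\log(1/P^{\theta+u}(F_t))-\log2$, so it would be unbounded. This contradicts (4.1) when the series converges. $\diamondsuit$

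**Proof of Corollary 4.2** If $u^{(k)}$ is the first non-zero coordinate of $u$, then $c_k(u)=u^{(k)}$. So (4.2) implies condition (iii) of Theorem 4.1 for every $\theta$. If $w_k<\infty$ for some $k\le m$, that condition fails at $\theta=0$ for the $k$th unit vector. This proves the first two assertions.

Assume (4.2). For fixed $\varepsilon$, $\lambda_t$ is continuous in $\theta$. Hence $P^\theta(\lambda_t\le4^j)$ is upper semicontinuous in $\theta$, and it decreases to zero as $t\to\infty$. By Dini's theorem there are increasing $n_j$ such that $P^\theta(\lambda_{n_j}\le4^j)\le2^{-j}$ whenever $\|\theta\|\le j$.

Fix $\theta$. By (2.5) and (3.1), the numbers $p_j=\sup_{t\ge n_j}P^\theta(\|\Delta_t\|>1/(2j))$ are summable. Thus $\hat\theta_{n_j}\to\theta$ a.s., and so $\theta_t^*\to\theta$ a.s. Also $P^\theta(\theta_t^*\ne\hat\theta_t)\le2p_j$ for $n_j\le t<n_{j+1}$. $\diamondsuit$

**Proof of Theorem 4.3** (i) The $s$th summand in (2.4) is at most $\varepsilon_s^2$. Therefore
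$$Q_t\le Q_k+\sum_{k<s\le t}\varepsilon_s^2,\qquad k\le t.$$
Take an integer $b\ge3$ with $c(b-1)>1$, where $c$ is the exponent in (3.1), and let $t_j=j^b$. By (3.1), Chebyshev's inequality and the Borel–Cantelli lemma, almost surely for all large $j$,
$$Q_{t_j}\le j^{b-1},\qquad \sum_{t_j<s\le t_{j+1}}\varepsilon_s^2\le2(t_{j+1}-t_j).$$
Hence $Q_t=O(t^{1-1/b})$. The second assertion follows from (2.5).

(ii) If $s>m$ is not a $K$-peak, the variation of $\log\sigma_t$ over $[s-m,s+m]$ exceeds $\log K$. Each increment belongs to at most $2m$ such windows. By (4.3), for $K$ large enough we have $N_t\ge t/2$ eventually. Lemma A.4 gives $\liminf\lambda_t/t>0$. The remaining assertions follow from (i), (2.5) and (3.1). $\diamondsuit$

**Proof of Corollary 5.1** A linear combination of the $K_j$ is nilpotent. So the matrices $A_i=L^{-1}K_i(\mathbf 1-\sum_j\theta^{(j)}K_j)^{-1}L$ are well defined, commute and are nilpotent. Since $A_i\varepsilon=L^{-1}K_iX$, the quantity in question is $\|\Pi\varepsilon\|^2$. $\diamondsuit$

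**Proof of Corollary 5.2** The first assertion is Theorem 3.1(iii) with $\zeta_s=\psi(\varepsilon_s)$. The root exists and is unique because it minimises a strongly convex function. With $v=\tilde\theta_t-\theta$,
$$\mu\,v^T\Gamma_tv\le\sum_{s\le t}v^Tz_s\big(\psi(\varepsilon_s)-\psi(\varepsilon_s-v^Tz_s)\big)=\sum_{s\le t}v^Tz_s\psi(\varepsilon_s)\le(v^T\Gamma_tv)^{1/2}R_t^{1/2}.\qquad\diamondsuit$$

**Proof of Proposition 5.3** Put $D_1=1$ and divide the later times into rounds $k=1,2,\dots$. Round $k$ has a target $v_k$, determined by the earlier rounds. Let $M_k=4^k+|v_k|$. At a time $t$ in round $k$, check whether
$$X_{t-2}\ne0\quad\text{and}\quad|X_{t-1}/X_{t-2}-v_k|\le2^{-k}.$$
If not, call $t$ a waiting step and set $\sigma_t=M_k\|x_t\|$. If so, set $\sigma_t=|X_{t-2}|$ and $e_k=\operatorname{sign}(X_{t-2})\varepsilon_t$, and end the round. The targets are $v_1=0$ and $v_{k+1}=\bar v_k+\bar e_k$, where a bar denotes the mean of the first $k$ terms.

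We first show that the waiting steps are negligible. At a waiting step $t$, the event $|\varepsilon_t|\ge1$ implies $|X_t|\ge|X_{t-1}|$. If $t+1$ is also a waiting step, $X_{t+1}/X_t$ is then conditionally centred Gaussian with standard deviation in $[M_k,\sqrt2M_k]$. It falls in the target interval with probability at least $c2^{-k}/M_k$, where $c>0$ is an absolute constant.

So round $k$ is a.s. finite, and its conditional expected length is at most $C2^kM_k$. Each of its waiting steps has $\|z_t\|^2=M_k^{-2}$. Hence the sum of $\|z_t\|^2$ over all waiting steps has expectation at most $C\sum_k2^{-k}$. By the martingale convergence theorem, the contributions of these steps to both $\Gamma_t$ and $S_t$ are a.s. bounded.

The $e_k$ are i.i.d. standard Gaussian. Since $\bar v_{k+1}-\bar v_k=\bar e_k/(k+1)$, the sequences $\bar v_k$ and $v_k$ converge a.s. At the last step of round $k$, the vector $\operatorname{sign}(X_{t-2})z_t$ is within $2^{-k}$ of $h_k=(v_k,1)^T$. Thus, if $k$ rounds have been completed by time $t$,
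$$\hat\Gamma_t=\sum_{j\le k}h_jh_j^T+O(1),\qquad \hat\Gamma_t\hat\theta_t=\sum_{j\le k}h_je_j+O(1)\qquad\text{a.s.} \tag{A.9}$$

The updating formulae for centred sums give
$$H_k:=\sum_{j\le k}(v_j-\bar v_k)^2=\sum_{j<k}\frac j{j+1}\bar e_j^{\,2},\qquad \sum_{j\le k}(v_j-\bar v_k)e_j=\sum_{j<k}\frac j{j+1}\bar e_je_{j+1}-H_k.$$
Here $EH_k\to\infty$, so Lemma B.4 gives $P(H_k\to\infty)>0$, as in the proof of Theorem 4.1. Changing finitely many $e_i$ changes $\bar e_j$ by $O(1/j)$. So this is a tail event and has probability one.

By the strong law for martingales, the LS slope of $e_j$ on $v_j$ tends to $-1$, and the intercept stays bounded. Moreover,
$$\sum_{j\le k}(u^Th_j)^2=H_k(u^{(1)})^2+k(u^{(2)}+u^{(1)}\bar v_k)^2,$$
so the smallest eigenvalue of $\sum_{j\le k}h_jh_j^T$ diverges. The bounded terms in (A.9) therefore affect neither the divergence of $\lambda_t$ nor the limit of $\hat\theta_t^{(1)}$. $\diamondsuit$

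## B Auxiliary results

**Lemma B.1** (Burkholder's inequality combined with Minkowski's; see [5, Chapter 2].) *For martingale differences $d_t$ and $p\ge2$, $\ \|\sum_td_t\|_p^2\le C_p\sum_t\|d_t\|_p^2$.*

**Lemma B.2** (Rudelson and Vershynin [17].) *Let $\varepsilon$ have independent coordinates with densities bounded by $\kappa$, and let $U$ have $r$ orthonormal columns. Then $U^T\varepsilon$ has a density bounded by $(C\kappa)^r$, where $C$ is an absolute constant.*

**Lemma B.3** (Carbery and Wright [2].) *Let $Y$ be uniform on a convex body and let $p\not\equiv0$ be a polynomial of degree at most $m$. Then $P(|p(Y)|\le\delta\|p(Y)\|_2)\le C(m)\delta^{1/m}$.*

**Lemma B.4** (Paley–Zygmund inequality and Gaussian hypercontractivity; see [6].) *If $T\ge0$ and $0<ET^2<\infty$, then $P(T\ge ET/2)\ge(ET)^2/(4ET^2)$. If $F$ is a polynomial of degree at most $d$ in Gaussian variables, then $EF^4\le9^d(EF^2)^2$.*

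**Lemma B.5** *Let $f$ be a real homogeneous polynomial of degree $d\ge1$ in $(\cos\varphi,\sin\varphi)$, and let $\varphi$ be uniform on $[0,2\pi)$. Then $P(|f'(\varphi)|>K|f(\varphi)|)\le2d/K$ for all $K>0$.*

**Proof** This is a case of Kolmogorov's weak type inequality for conjugate functions. Assume $f\not\equiv0$ and put $w=e^{2i\varphi}$. Then $e^{id\varphi}f(\varphi)$ is a polynomial in $w$ of degree at most $d$. Reflecting its roots in the unit circle where necessary, we can write
$$|f(\varphi)|=\mathrm{const}\prod_{j=1}^d|1-\alpha_jw|,\qquad|\alpha_j|\le1.$$
Hence $f'/f=\operatorname{Im}F(w)$, where $F(w)=\sum_j(1+\alpha_jw)/(1-\alpha_jw)$. The function $F$ has positive real part in the unit disc, and $F(0)=d$.

The harmonic function $\operatorname{Re}\{2F/(F+K)\}$ is bounded and non-negative, and it is at least $1$ where $|F|\ge K$. Its mean over the circle equals its value at the origin, which is $2d/(d+K)$. $\diamondsuit$
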